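# A corank barrier for Broyden-like methods at singular roots with applications to NCP, wLCP and SI

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the speed at which the Broyden-like method can approach a root whose Jacobian has corank $m\ge1$. Suppose that the Jacobian is locally Lipschitz and that function values carry independent Gaussian relative errors, which may be arbitrarily small and may decay polynomially. Consider runs with Broyden's update that converge to the root, whose residuals decrease up to a constant factor, and whose step lengths decrease Q-linearly with factor $q$. For almost every starting point, two bounds hold with probability one. If unit steps are eventually accepted, then $q^m(1+q)\ge1$. Under any backtracking line search, the R-factor per function evaluation is at least $6^{-1/m}$.

For exact function values, we show that no run converges Q-superlinearly to a root where the mapping vanishes to higher than first order. For analytic mappings in dimension at least two, almost no undamped run attains the golden-ratio rate at such a root. Hence the Decker–Kelley theorem does not extend to 2-regular roots. The results apply to smooth reformulations of nonlinear complementarity problems (NCP), weighted linear complementarity problems (wLCP) and systems of inequalities (SI).

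**Keywords** Nonlinear equation · Broyden-like method · Derivative-free line search · Singular Jacobian · Rate of convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $x^*$ solve

$$F(x)=0. \tag{1.1}$$

We call $m:=\dim\ker F'(x^*)$ the *corank* of $x^*$. The method of Broyden (1965) replaces the Jacobian in Newton's method by a matrix that receives a rank one correction at each step. The Broyden-like method of Powell (1970) multiplies this correction by a parameter.

When $m=0$, local convergence is Q-superlinear (Broyden et al., 1973). Li and Fukushima (2000) globalized the method by a derivative-free line search. Tang et al. (2022) relaxed that line search to save function evaluations, and proposed the resulting algorithm for smooth reformulations of NCP, wLCP and SI. As their Remark 3 points out, the functions used in these reformulations have zero gradient at solutions. Their convergence theorems therefore do not cover the applications. Indeed, a problem with $n$ complementarity pairs produces a root of corank at least $n$.

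A large corank does not by itself slow down Newton's method. If $F$ is sufficiently smooth and 2-regular in some null direction, Newton's method converges with factor $1/2$ from a starlike set of starting points, whatever $m$ is (Griewank, 1980; Izmailov et al., 2018).

For Broyden's method, Decker and Kelley (1985) treated simple singularities, where $m=1$, and obtained the factor $(\sqrt5-1)/2$ on a set of initial data with nonempty interior. Mannel (2021) enlarged this set by a preceding Newton-like step and proved that the matrices converge. His Remark 2.4 asks whether a similar theorem holds under 2-regularity, which allows any corank. We are not aware of an earlier bound that relates the rate of Broyden's method to the corank.

In this paper we prove such a bound. Let $q_m\in(0,1)$ be defined by

$$q_m^m(1+q_m)=1. \tag{1.2}$$

Then $q_1=(\sqrt5-1)/2$, $q_2\approx0.755$ and $q_m>2^{-1/m}$. For Broyden's update, our main result (Theorem 3 and Corollary 1) gives the following.

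**Corank barrier:** Let $F'$ be locally Lipschitz, let $m\ge1$, and let function values carry the random relative errors of Assumption 1. Fix the initial matrix. For almost every starting point, with probability one, the following bounds hold for every run that converges to $x^*$, has residuals decreasing up to a constant factor, and has step lengths decreasing Q-linearly with factor $q$.

- If unit steps are eventually accepted, then $q\ge q_m$.
- Under any backtracking line search, the R-factor of the error per function evaluation is at least $6^{-1/m}$.

Thus the factor $q^m$ of $m$ unit Broyden steps is worse than the factor $1/2$ of one Newton step. Section 5 shows that errors of this kind need not slow down Newton's method, and that the first bound is attained for $m=1$.

We also prove two results for exact values, at roots where $F$ vanishes to higher than first order. Theorem 1 excludes Q-superlinear convergence for every run and every line search. Theorem 2 shows that, for analytic $F$ and $n\ge2$, undamped runs with the Decker–Kelley rate start only from a null set. So the extension of their conclusion to 2-regular roots is false.

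The mechanism is as follows. One update can shrink a certain volume only by a limited factor, whereas the Jacobian shrinks in $m$ directions at once. In a fast run the Broyden matrix must therefore remain too large in some null direction. Its affine model then locates $x^*$ more precisely than the function values allow.

Several ingredients are classical. Determinants of Broyden matrices were used by Moré and Trangenstein (1976), and the undamped case of (2.5) below follows from the product form of the inverse update (Kelley, 1995). An equation of the form (1.2) governs the scalar secant method at multiple roots (Díez, 2003). Theorem 2 uses a center-stable manifold argument of the kind used by Lee et al. (2016). Lemma 5 adapts the idea of Le Cam (1953) that an estimator can be superefficient only on a null set.

Section 2 describes the method and proves two identities. Section 3 contains the lower bounds, and Section 4 applies them to NCP, wLCP and SI. Section 5 gives examples, and Section 6 concludes.

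## 2 Broyden-like method with an arbitrary line search

All vector norms are Euclidean and all matrix norms are spectral. We write $F^k$ for the value of $F$ at $x^k$ that the algorithm receives. It need not be exact.

**Algorithm BLM**

**Step 0** Choose $\delta\in(0,1)$, $\Theta\ge1$, $x^0\in\mathbb R^n$ and a nonsingular matrix $B_0$. Obtain $F^0$ and set $k:=0$.

**Step 1** Stop if $F^k=0$ or $B_k$ is singular. Otherwise solve $B_kd^k=-F^k$.

**Step 2** Select an integer $l_k\ge0$. Set $\lambda_k:=\delta^{l_k}$, $s^k:=\lambda_kd^k$ and $x^{k+1}:=x^k+s^k$. Obtain $F^{k+1}$ and set $y^k:=F^{k+1}-F^k$.

**Step 3** Select $\theta_k\in[1/\Theta,\Theta]$ and set

$$B_{k+1}:=B_k+\theta_k\frac{g^k(s^k)^T}{\|s^k\|^2},\qquad g^k:=y^k-B_ks^k=F^{k+1}-(1-\lambda_k)F^k. \tag{2.1}$$

Increase $k$ by one and return to Step 1.

Broyden's update is the case $\Theta=1$. The *undamped method* has in addition $l_k=0$ for all $k$. A *run* is an infinite sequence generated by the algorithm. For a run we define

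$$\rho_k:=\frac{\|s^{k+1}\|}{\|s^k\|},\qquad q:=\limsup_{k\to\infty}\rho_k,\qquad r_k:=\sum_{j\ge k}\|s^j\|, \tag{2.2}$$

$$P_k:=\prod_{j<k}\Theta(1+\rho_j),\qquad N_k:=\sum_{j<k}(l_j+1). \tag{2.3}$$

Thus $N_k$ counts the trial points that a backtracking line search evaluates in $k$ iterations. If $x^k\to x^*$, then $\|x^k-x^*\|\le r_k$. The condition

$$r_k=O(\|s^k\|) \tag{2.4}$$

holds if $q<1$, and also if the errors converge Q-linearly. It implies that $\{\rho_k\}$ is bounded and that $\sup_k r_{k+1}/r_k<1$.

**Lemma 1** *Every run satisfies*

$$\frac{\det B_{k+1}}{\det B_k}\left(\lambda_k+\theta_k\frac{(d^k)^Td^{k+1}}{\|d^k\|^2}\right)=\lambda_k+\theta_k(1-\lambda_k). \tag{2.5}$$

*Moreover, with $c_0:=|\det B_0|/\lambda_0$,*

$$\|\operatorname{adj}B_k\|\,\|F^k\|\ge c_0\frac{\|s^k\|}{P_k}. \tag{2.6}$$

*Proof* We omit the index $k$ and write $+$ for $k+1$. Put $w:=B^{-1}g$. Then $B_+=B(I+\theta ws^T/\|s\|^2)$, so the ratio of the determinants is $D=1+\theta s^Tw/\|s\|^2$. From $B_+d^+=-g-(1-\lambda)F$ we get

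$$\Big(I+\theta\frac{ws^T}{\|s\|^2}\Big)d^+=-w+(1-\lambda)d.$$

Multiplication by $\lambda\theta s^T/\|s\|^2=\theta d^T/\|d\|^2$ gives

$$D\theta\frac{d^Td^+}{\|d\|^2}=-\lambda(D-1)+\theta(1-\lambda),$$

which is (2.5). Consequently $|D|(\|s\|+\theta\|d^+\|)\ge\min\{1,\theta\}\|d\|$.

Let $V_k:=|\det B_k|\,\|d^k\|=\|(\operatorname{adj}B_k)F^k\|$. Since $\|d^+\|\ge\|s^+\|$, we have

$$\frac{V_+}{V}\ge\frac{\min\{1,\theta\}}{\max\{1,\theta\}}\cdot\frac{\|d^+\|}{\|s\|+\|d^+\|}\ge\frac{\rho}{\Theta(1+\rho)}.$$

The product of these inequalities gives (2.6). □

The value at $x^*$ of the affine model of $F$ is

$$z^k:=F^k+B_k(x^*-x^k). \tag{2.7}$$

**Lemma 2** *If $x^k\to x^*$ and $z^k\to0$, then*

$$z^k=-\sum_{j\ge k}\Big(1+\theta_j\frac{(s^j)^T(x^*-x^{j+1})}{\|s^j\|^2}\Big)g^j,\qquad \|z^k\|\le\Theta\sum_{j\ge k}\frac{r_j}{\|s^j\|}\|g^j\|. \tag{2.8}$$

*Proof* We have $z^{j+1}-z^j=g^j+(B_{j+1}-B_j)(x^*-x^{j+1})$. Insert (2.1) and sum over $j\ge k$. The estimate follows from $\|s^j\|+r_{j+1}=r_j$. □

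## 3 Lower bounds on the rate of convergence

### 3.1 Exact function values

In this subsection $F^k=F(x^k)$.

**Theorem 1** *Suppose that $\|F(x)\|=O(\|x-x^*\|^p)$ for some $p>1$. Let a run converge to $x^*$ and satisfy (2.4). Then $B_k$ converges to a matrix $B_*$ with $\nu:=\dim\ker B_*\ge1$, and*

$$\|B_k-B_*\|=O(r_k^{p-1}),\qquad \|z^k\|=O(r_k^p),\qquad \inf_k r_k^{(p-1)\nu}P_k>0. \tag{3.1}$$

*In particular, $\Theta q^{(p-1)\nu}(1+q)\ge1$, and no run converges Q-superlinearly to $x^*$.*

*Proof* Since $\|g^k\|=O(r_k^p)$, we have $\|B_{k+1}-B_k\|=O(r_k^{p-1})$. The numbers $r_k$ decrease geometrically, so summation gives the first estimate, as in Mannel (2021). Lemma 2 gives the second. The limit $B_*$ is singular because $\|B_ks^k\|/\|s^k\|\le\|F^k\|/\|s^k\|\to0$.

The $\nu$ smallest singular values of $B_k$ are $O(r_k^{p-1})$. Since $\|\operatorname{adj}B_k\|$ is the product of the $n-1$ largest, it is $O(r_k^{(p-1)(\nu-1)})$. Now (2.6) and (2.4) give the third estimate. Taking $k$th roots yields the inequality for $q$. Finally, Q-superlinear convergence would imply $q=0$. □

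For $p=2$ and $\Theta=1$ we obtain $q\ge q_1$, which is the Decker–Kelley rate. We next show that this rate is exceptional when $n\ge2$. We use the condition

$$F(x+s)-F(x)\ne F'(x)s\quad\text{for almost every }(x,s). \tag{3.2}$$

It holds for every analytic mapping that is not affine.

**Lemma 3** *Under (3.2), the step $(x,B)\mapsto(x^+,B_+)$ of the undamped method pulls null sets back to null sets.*

*Proof* The step is $C^1$ on the open set where $F(x)\ne0$ and $\det B\ne0$. By the inverse function theorem, it suffices to show that its derivative is nonsingular almost everywhere.

Let $(\dot x,\dot B)$ lie in the kernel of the derivative. Differentiating $B_+(x^+-x)=F(x^+)-F(x)$ gives $(B_+-F'(x))\dot x=0$. If this matrix is nonsingular, then $\dot x=0$, and (2.1) with $g=F(x^+)$ gives $\dot B=0$.

For fixed $x$, the map $B\mapsto s=-B^{-1}F(x)$ is a submersion. On its fibre over $s$, the matrix $B_+$ is a translate of $B$ and ranges over an open subset of $\{A:As=y\}$. On that affine space $\det(A-F'(x))$ is a nonzero polynomial whenever $y\ne F'(x)s$. Condition (3.2) and Fubini's theorem finish the proof. □

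**Theorem 2** *Let $n\ge2$, let $F$ satisfy (3.2) and be $C^3$ near $x^*$, and let $F'(x^*)=0$. Consider the pairs $(x^0,B_0)$ for which the undamped method generates a run converging to $x^*$ with*

$$q<q_2\qquad\text{or}\qquad\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\to q_1. \tag{3.3}$$

*These pairs form a set of Lebesgue measure zero.*

*Proof* Take $x^*=0$ and write $\tau:=q_1$, so that $1-\tau=\tau^2$ and $1+\tau=1/\tau$. Both cases of (3.3) imply (2.4). We claim that they also imply

$$r_k^2P_{k+1}\to0. \tag{3.4}$$

This is clear if $q<q_2$. In the second case, all limit points of $\rho_k$ lie in $[\tau^4,\tau^{-2}]$ by the triangle inequality. Since $\tau^2+\tau^{-2}=3$, we get $1+\rho_k\le(3+o(1))\sqrt{\rho_k}$. Hence $r_k^2P_{k+1}\le(3\tau^{5/2}+o(1))^k$, and $3\tau^{5/2}<0.91$.

We first determine the asymptotics of the run. By (3.1) and (3.4), $\nu=1$. Let $u$ and $v$ be unit left and right null vectors of $B_*$. Put

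$$W:=\tfrac12F''(0)[v,v],\quad \alpha:=u^TW,\quad t_k:=v^Tx^k,\quad b_k:=u^TB_kv.$$

By (2.7) and (3.1), $B_*x^k=O(r_k^2)$. Thus $x^k=t_kv+O(r_k^2)$, and $|t_{k+1}-t_k|$ is comparable to $r_k$.

Taking a Schur complement gives $\det B_k=(c+o(1))(b_k+O(r_k^2))$ with $c\ne0$. On the other hand, (2.5) gives $|\det B_k|\ge|\det B_0|/P_k$. Hence (3.4) shows that $r_k^2=o(|b_k|)$ and $r_k^2=o(|b_{k+1}|)$.

Multiply the equations $B_ks^k=-F^k$ and $B_{k+1}s^k=y^k$ by $u^T$. All remainders are $O(r_k^3)$, so

$$-\alpha t_k^2=(1+o(1))\,b_k(t_{k+1}-t_k),\qquad \alpha(t_k+t_{k+1})=(1+o(1))\,b_{k+1}.$$

Therefore $\alpha\ne0$, and $t_k\ne0$ for large $k$. The ratios $\tau_k:=t_k/t_{k-1}$ satisfy

$$\tau_{k+1}=\frac{1-o(1)\tau_k}{1+\tau_k}.$$

These Möbius maps converge uniformly on the projective line to $t\mapsto1/(1+t)$. The iterates of the limit map tend to its attracting fixed point $\tau$, uniformly outside any neighborhood of $-1/\tau$. So $\tau_k$ tends to $\tau$ or to $-1/\tau$, and the latter is excluded by $t_k\to0$.

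Choose the sign of $v$ so that $x^k/\|x^k\|\to v$. In (2.8), the scalar factors tend to $\tau^{-2}$ and $g^j=t_{j+1}^2(W+o(1))$. Summing the series gives

$$\frac{z^k}{\|x^k\|^2}\to-\frac W\tau,\qquad \frac{B_kx^k}{\|x^k\|^2}\to\frac W{\tau^2}. \tag{3.5}$$

We now show that this limit is unstable. Introduce coordinates $(t,\omega,\beta,C)$ by

$$x=t\omega,\qquad B=C+t\beta\omega^T,\qquad \|\omega\|=1,\qquad C\omega=0.$$

They range over a smooth manifold, and the change of coordinates is a diffeomorphism for $t>0$. By (3.5), the run converges to $\zeta:=(0,v,W/\tau^2,B_*)$.

The function $\Phi(t,\omega):=F(t\omega)/t^2$ extends to a $C^1$ function across $t=0$. Since $\alpha\ne0$, the system

$$a\beta+Ce=-\Phi(t,\omega),\qquad \omega^Te=0$$

has a unique solution $(a,e)$ near $\zeta$, and this solution is $C^1$. With $\sigma:=a\omega+te$ and $\kappa:=\|\omega+\sigma\|$, the step is $s=t\sigma$ and the iteration reads

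$$t_+=\kappa t,\qquad \omega_+=\frac{\omega+\sigma}{\kappa},\qquad \beta_+=\frac{\beta-\Phi}{\kappa^2}+\frac{\sigma^T(\omega+\sigma)}{\|\sigma\|^2}\Phi_+,$$

$$C_+=\Big(C+t\beta\omega^T+t\kappa^2\frac{\Phi_+\sigma^T}{\|\sigma\|^2}\Big)(I-\omega_+\omega_+^T),$$

where $\Phi_+:=\Phi(t_+,\omega_+)$. At $\zeta$ we have $a=-\tau^2$ and $\kappa=\tau$. So the iteration extends to a $C^1$ map near $\zeta$, with fixed point $\zeta$.

At $\zeta$, adding a vector $w\in\operatorname{range}B_*$ to $\beta$ leaves $a$, $\sigma$ and $\kappa$ unchanged. Its only effect on the image is to add $w/\tau^2$ to $\beta_+$. Since $\operatorname{rank}B_*=n-1\ge1$, the derivative at $\zeta$ has the eigenvalue $\tau^{-2}>1$.

In a chart at $\zeta$, split the space into the unstable and center-stable subspaces of the derivative, with adapted norms. Consider two distinct orbits that remain in a small neighborhood $U$ of $\zeta$. If the unstable part of their difference were at least as long as the other part, it would stay so and grow geometrically, which is impossible. Hence the points whose orbits remain in $U$ lie on a Lipschitz graph of positive codimension.

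Countably many such neighborhoods cover all possible limits $\zeta$. Thus every run satisfying (3.3) eventually enters one fixed null set. Lemma 3 completes the proof. □

### 3.2 Perturbed function values

We now treat every corank and allow $F'(x^*)\ne0$. Each possible iterate $x^k$ is identified by the word $\omega=(l_0,\dots,l_{k-1})$. We say that this word has length $k$ and weight $N_k$.

**Assumption 1**

(i) $F'$ is locally Lipschitz, and $\mathcal N:=\ker F'(x^*)$ has dimension $m\ge1$.

(ii) The value received at the point with word $\omega$ is

$$F^k=F(x^k)+\varepsilon_k\|F(x^k)\|\,\xi_\omega,$$

where the $\xi_\omega$ are independent standard Gaussian vectors. The numbers $\varepsilon_k\in(0,1]$ are fixed, and $1/\varepsilon_k$ is bounded by some polynomial in $k$.

(iii) $B_0$ is fixed, and $\theta_k$ is a fixed Borel function of $(k,B_k,s^k,y^k)$.

Nothing is assumed about the selection of $l_k$. Our conclusions hold simultaneously for all sequences $\{l_k\}$, so the line search may even know $x^*$.

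**Lemma 4** *Let $\pi(\mu,\cdot)$ be the Gaussian density with mean $\mu\ne0$ and covariance $\varepsilon^2\|\mu\|^2I$, where $0<\varepsilon\le1$. If $v=\mu+\varepsilon\|\mu\|\xi$ and $\|\mu'-\mu\|\le\gamma\varepsilon\|\mu\|$ with $\gamma\le1/2$, then*

$$\pi(\mu',v)\ge\exp\big(-\gamma[n+3(1+\|\xi\|)^2]\big)\,\pi(\mu,v).$$

*Proof* The ratio $\|\mu'\|/\|\mu\|$ lies in $[1-\gamma,1+\gamma]$. Hence the normalizing constant is multiplied by at least $e^{-n\gamma}$. Moreover,

$$\frac{\|v-\mu'\|}{\varepsilon\|\mu'\|}\le\frac{\|\xi\|+\gamma}{1-\gamma}\le\|\xi\|+2\gamma(1+\|\xi\|).$$

Half the square of the right side exceeds $\|\xi\|^2/2$ by at most $3\gamma(1+\|\xi\|)^2$. □

Fix a word $\omega$ of length $k\ge1$ and weight $N$, and let $Y:=(F^0,\dots,F^k)$. For $j\le k$, the matrix $B_j$ is a function of $F^0,\dots,F^j$, and the displacement $x^j-x^0$ is a function of $F^0,\dots,F^{j-1}$. These functions do not depend on $x^0$.

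The density $\pi_\omega(x^0,Y)$ of $Y$ is the product over $j\le k$ of the densities in Lemma 4, with $\mu=F(x^j)$, $v=F^j$ and $\varepsilon=\varepsilon_j$. We set it to zero if the algorithm stops, so that $\int\pi_\omega(x^0,Y)\,dY\le1$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of the restriction of $B_k$ to $\mathcal N$.

**Lemma 5** *Let Assumption 1 hold. For nonnegative integers $i_1,i_2,i_3$ and $j\le m-1$, put*

$$h:=2^{-i_1},\quad r:=2^{-i_2},\quad a:=2^{-i_3},\quad J:=N+i_1+i_2+i_3.$$

*Consider the event that the following three conditions hold along $\omega$:*

(a) *$\pi_\omega(x^0+e,Y)\ge\frac12\pi_\omega(x^0,Y)>0$ for all $e\in\mathcal N$ with $\|e\|\le h$;*

(b) *$\|x^k-x^*\|\le r$ and $\|z^k\|\le a$;*

(c) *$\sigma_1\cdots\sigma_j\,h^m\ge J^6\binom Nk r^{m-j}a^j$.*

*For almost every $x^0$, with probability one, this event occurs for only finitely many tuples $(\omega,i_1,i_2,i_3,j)$.*

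*Proof* Let $\mathcal B_K$ be the ball of radius $K$ about $x^*$. Write $x^0=b+t$ with $b\in\mathcal N^\perp$ and $t\in\mathcal N$, and fix $b$ and $Y$. Then (c) does not depend on $t$, while

$$x^k-x^*=t+\text{const},\qquad z^k=-B_kt+\text{const}.$$

Use the right singular vectors of $B_k|_{\mathcal N}$ as coordinates. Condition (b) confines $t$ to a box with sides $2a/\sigma_i$ for $i\le j$ and $2r$ for $i>j$. Under (c), its volume is at most $(2h)^mJ^{-6}\binom Nk^{-1}$.

If $x^0\in\mathcal B_K$ satisfies (a), averaging over $e$ gives

$$\pi_\omega(x^0,Y)\le\frac{2}{v_mh^m}\int_{\{t'\in\mathcal N:\ b+t'\in\mathcal B_{K+1}\}}\pi_\omega(b+t',Y)\,dt',$$

where $v_m$ is the volume of the unit ball of $\mathcal N$. Integrate first over the $t$ for which the event holds, and then over $b$ and $Y$. The probability of the event, integrated over $x^0\in\mathcal B_K$, is at most

$$\frac{2^{m+1}\operatorname{vol}(\mathcal B_{K+1})}{v_m}\,J^{-6}\binom Nk^{-1}.$$

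There are $\binom{N-1}{k-1}\le\binom Nk$ words of length $k$ and weight $N$. For each $J$ there are at most $mJ^4$ tuples $(k,N,i_1,i_2,i_3,j)$. The bounds are therefore summable. Apply the Borel–Cantelli lemma and Fubini's theorem for $K=1,2,\dots$. □

We call a run *steady* if there are constants $C,c$ such that

$$\|F^j\|\le C\|F^k\|\quad(j\ge k),\qquad r_k\le C(k+1)^c\|s^k\|\quad(k\ge0). \tag{3.6}$$

The line searches discussed in Section 4 enforce the first condition. The second is weaker than (2.4), and hence weaker than Q-linear convergence.

**Theorem 3** *Let Assumption 1 hold. For almost every $x^0$, with probability one, every steady run that converges to $x^*$ satisfies*

$$\limsup_{k\to\infty}\Big[r_k^m\,P_k\binom{N_k}{k}^2\Big]^{1/N_k}\ge1. \tag{3.7}$$

*Proof* There are $2^{N-1}$ words of weight $N\ge1$. Gaussian tail bounds therefore show that, with probability one, $\|\xi_\omega\|$ is bounded by a constant times one plus the weight of $\omega$. Fix a starting point and an outcome for which this bound and the conclusion of Lemma 5 hold.

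Suppose that a steady run converges to $x^*$ and violates (3.7). Write

$$M_k:=\binom{N_k}{k},\qquad \beta_k:=\|F^k\|,\qquad T_k:=\ln(1/r_k).$$

For some $\eta>0$ and all large $k$,

$$r_k^mP_kM_k^2\le e^{-\eta N_k}. \tag{3.8}$$

Since $P_k,M_k\ge1$, it follows that $k\le N_k\le mT_k/\eta$. We write $a_k\lesssim b_k$ if $a_k\le T_k^Cb_k$ for some constant $C$ and all large $k$ under consideration. Constants may depend on the run.

We first estimate $B_k$ and $z^k$. Assumption 1 gives $\beta_k=O(N_kr_k)$, so $\beta_k=O(e^{-\eta'k})$ for some $\eta'>0$. By (3.6), $\|g^k\|=O(\beta_k)$, and so $\|B_{k+1}-B_k\|=O(k^cN_k)$. Hence $\|B_k\|\lesssim1$ and $z^k\to0$.

Also $\rho_k=O(k^c)$, so $\ln P_k=O(k\ln k)$. By (2.6), $r_k/P_k\lesssim\beta_k$, which implies $\ln(1/\beta_k)\lesssim1$. Lemma 2 gives

$$\|z^k\|\le C\sum_{j\ge k}j^c\min\{\beta_k,e^{-\eta'j}\}.$$

Split this sum at $j=k+\lceil2\ln(1/\beta_k)/\eta'\rceil$. Beyond that index $e^{-\eta'j}\le\beta_ke^{-\eta'j/2}$. Therefore

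$$\|z^k\|\lesssim\beta_k. \tag{3.9}$$

Next we find a scale that the function values cannot resolve. Put

$$R_k:=r_k+\sqrt{\beta_k},\qquad h_k:=\beta_k/R_k.$$

Considering which term of $R_k$ is larger, we obtain

$$0<h_k\le\sqrt{\beta_k}\le R_k\le\max\{2r_k,4h_k\}. \tag{3.10}$$

Since $h_k\to0$, there are infinitely many $k$ with $h_k=\min_{j\le k}h_j$. From now on $k$ is such an index.

Let $L$ be a Lipschitz constant of $F'$ on a ball that contains the unit balls about all iterates. Let $e\in\mathcal N$ satisfy $\|e\|\le h_kT_k^{-A}$, where $A>0$ is a constant. For $j\le k$ we have $\|e\|\le h_jT_k^{-A}\le R_j$. Since $F'(x^*)e=0$,

$$\|F(x^j+e)-F(x^j)\|\le L(r_j+\|e\|)\|e\|\le2LT_k^{-A}\beta_j\le CN_kT_k^{-A}\|F(x^j)\|.$$

The number $k$, the norms of the errors $\xi$ up to index $k$, and $\max_{j\le k}1/\varepsilon_j$ are all $\lesssim1$. Apply Lemma 4 to each of the $k+1$ factors of $\pi_\omega$. If $A$ is large enough, condition (a) of Lemma 5 holds for every $h\le h_kT_k^{-A}$ and all large $k$.

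Choose $h$ to be the largest power of two not exceeding $h_kT_k^{-A}$. Choose $r$ and $a$ to be the smallest powers of two not less than $r_k$ and $\max\{\beta_k,\|z^k\|\}$, respectively. For large $k$ all three are at most one, (b) holds, and $J\lesssim1$. By Lemma 5, (c) fails for all large $k$. Taking $j=0$ and $j=m-1$, and using (3.9), we obtain

$$h_k^m\lesssim M_kr_k^m,\qquad \sigma_1\cdots\sigma_{m-1}\,h_k^m\lesssim M_kr_k\beta_k^{m-1}. \tag{3.11}$$

The first inequality and (3.10) give $R_k^m\lesssim M_kr_k^m$.

By the Courant–Fischer theorem, the $(n-m+i)$th largest singular value of $B_k$ is at most $\sigma_i$. Hence

$$\|\operatorname{adj}B_k\|\le\|B_k\|^{n-m}\sigma_1\cdots\sigma_{m-1}.$$

Combining this with (2.6), (3.6) and (3.11) yields

$$\frac{r_k}{P_k}\lesssim\beta_k\,\sigma_1\cdots\sigma_{m-1}\lesssim M_kr_k\Big(\frac{\beta_k}{h_k}\Big)^m=M_kr_kR_k^m\lesssim M_k^2r_k^{m+1}.$$

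Thus $r_k^mP_kM_k^2\ge T_k^{-C}$ for infinitely many $k$. Since $\ln(P_kM_k^2)=O(N_k\ln N_k)$, this inequality forces $T_k=O(N_k\ln N_k)$ along these indices. Then $T_k^{-C}=e^{-o(N_k)}$, which contradicts (3.8). □

**Corollary 1** *Let Assumption 1 hold. For almost every $x^0$, with probability one, the following statements hold for every run that converges to $x^*$ and satisfies the first condition in (3.6).*

(i) *If $N_k/k\to1$, then $\Theta q^m(1+q)\ge1$. For Broyden's update this means $q\ge q_m$.*

(ii) *If $N_k/k\to1$, then the Q-factor $Q:=\limsup_k\|x^{k+1}-x^*\|/\|x^k-x^*\|$ satisfies $Q\ge1-\ln(3\Theta m)/m$.*

(iii) *If $q<1$, then, whatever the line search,*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/N_k}\ge(6\Theta)^{-1/m}.$$

*In particular, if $N_k=O(k)$, the convergence is not Q-superlinear.*

*Proof* We may assume $q<1$ in (i) and $Q<1$ in (ii). In all three cases the run is then steady. If $N_k/k\to1$, then $\binom{N_k}{k}^{1/N_k}\to1$. So (i) follows from (3.7), because $\limsup r_k^{1/k}\le q$ and $\limsup P_k^{1/k}\le\Theta(1+q)$.

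In (ii), the triangle inequality gives $\limsup(1+\rho_k)\le3/(1-Q)$ and $\limsup r_k^{1/k}\le Q$. Hence

$$1-Q\le3\Theta Q^m\le3\Theta e^{-m(1-Q)}.$$

If $1-Q>\ln(3\Theta m)/m$, the left side exceeds $1/m$ and the right side is less than $1/m$. This proves (ii).

In (iii), $P_k=O((2\Theta)^k)$, and the binomial theorem gives

$$2^k\binom{N_k}{k}^2\le(1+\sqrt2)^{2N_k}\le6^{N_k}.$$

Thus $\limsup r_k^{1/N_k}\ge(6\Theta)^{-1/m}$. The assertion follows because $r_k=O(\|x^k-x^*\|+\|x^{k+1}-x^*\|)$ and $N_k$ is increasing. Finally, Q-superlinear convergence with $N_k=O(k)$ would give $q=0$ and contradict (iii). □

## 4 Applications to NCP, wLCP and SI

Algorithm N-BLM of Tang et al. (2022) contains the method of Li and Fukushima (2000). It is an instance of Algorithm BLM, since $|\theta_k-1|\le\theta<1$ allows $\Theta=1/(1-\theta)$. By Theorem 1 and Lemma 1 of Tang et al. (2022), its reference values $\Phi_k$ satisfy

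$$\|F^k\|\le\Phi_k\le C\|F^k\|,\qquad \Phi_{k+1}\le(1+\eta_k)\Phi_k,\qquad \sum_k\eta_k<\infty.$$

These inequalities follow from the acceptance tests alone, so they remain valid for perturbed values. Hence every run of N-BLM satisfies the first condition in (3.6). We now consider the three reformulations in that paper.

### 4.1 Nonlinear complementarity problem

The NCP asks for $X=(x,s)\ge0$ with $s=f(x)$ and $x^Ts=0$, where $f:\mathbb R^n\to\mathbb R^n$. Its reformulation is

$$H(X):=\big(s-f(x),\ \psi_p(x_1,s_1),\dots,\psi_p(x_n,s_n)\big)=0, \tag{4.1}$$

where $\psi_p(a,b):=\frac12\big((|a|^p+|b|^p)^{1/p}-a-b\big)^2$.

**Proposition 1** *Let $p\ge2$, let $f'$ be Lipschitz, and let $X^*$ solve the NCP. Under Assumption 1 (ii) and (iii), the conclusions of Corollary 1 hold with $m=n$ for the runs of N-BLM on (4.1) that converge to $X^*$.*

*Proof* The Jacobian $H'$ is Lipschitz by Tang et al. (2022, Proposition 2). The function $\psi_p$ is nonnegative, so its gradient vanishes at its zeros. Thus the last $n$ rows of $H'(X^*)$ are zero. The first $n$ rows, $(-f'(x^*),I)$, are linearly independent. □

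### 4.2 Weighted linear complementarity problem

Write the linear equations of the wLCP as $AX=b$. Here $X=(x,s,y)$ with $x,s\in\mathbb R^n$, and $A$ has $n$ fewer rows than columns. The remaining conditions are $x,s\ge0$ and $x_is_i=w_i$, where $w\ge0$. The reformulation is

$$G(X):=\big(AX-b,\ \psi^{w_1}(x_1,s_1),\dots,\psi^{w_n}(x_n,s_n)\big)=0, \tag{4.2}$$

where $\psi^c(a,b):=\frac12\big(\sqrt{a^2+b^2+2c}-a-b\big)^2$.

**Proposition 2** *Let $X^*$ solve the wLCP.*

(i) *Under Assumption 1 (ii) and (iii), the conclusions of Corollary 1 hold with some $m\ge n$ for the runs of N-BLM on (4.2) that converge to $X^*$.*

(ii) *Let function values be exact, let $AX^0=b$, and let the upper block of $B_0$ equal $A$. Then no run converges Q-superlinearly to $X^*$.*

(iii) *In (ii), suppose also that $n\ge2$, $w>0$ and $X^*$ is isolated. For almost every such pair $(X^0,B_0)$, the undamped method does not generate a run converging to $X^*$ with $q<q_2$.*

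*Proof* The Jacobian $G'$ is Lipschitz by Tang et al. (2022, Proposition 3), and its last $n$ rows vanish at $X^*$. This proves (i).

In (ii), $A$ has full row rank because $B_0$ is nonsingular. By induction, the upper block of $B_k$ equals $A$, and $X^k$ lies in the $n$-dimensional affine space $\{X:AX=b\}$. In orthonormal coordinates on this space, the iteration is Algorithm BLM applied to the last $n$ components of $G$. These are $O(\|X-X^*\|^2)$, so Theorem 1 applies.

In (iii), this restricted mapping is analytic and not identically zero, while its value and derivative vanish at $X^*$. It is therefore not affine, and Theorem 2 applies. □

### 4.3 System of inequalities

For continuously differentiable $f:\mathbb R^n\to\mathbb R^n$, the system $f(x)\le0$ is reformulated as

$$E(x):=\big(f_i(x)^3+|f_i(x)|^3\big)_{i=1}^n=0. \tag{4.3}$$

**Proposition 3** *With exact function values, every run on (4.3) that converges to a solution satisfies $\Theta q^2(1+q)\ge1$. In particular, it does not converge Q-superlinearly.*

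*Proof* We may assume $q<1$. At any solution $x^*$,

$$0\le E_i(x)\le2|f_i(x)-f_i(x^*)|^3=O(\|x-x^*\|^3).$$

Apply Theorem 1 with $p=3$ and use $\nu\ge1$. □

**Remark 1** Runs are infinite by definition, so these propositions do not exclude finite termination. Propositions 1 and 2 (i) apply even to strongly monotone problems with strictly complementary solutions. The corank is created by the reformulation.

## 5 Examples

The following examples use $F(x)=(x_1^2,\dots,x_n^2)$. Its root has corank $n$ and is 2-regular in every direction $v$ with nonzero components, since $F''(0)[v,\cdot]=2\operatorname{diag}(v)$ is nonsingular.

**Example 1** Let values be exact, let $x^0$ have nonzero components, and let $B_0=F'(x^0)$. The undamped method stays on the ray through $x^0$ and reduces to the secant method for $t^2$. Its error ratios satisfy $\tau_1=1/2$ and $\tau_{k+1}=1/(1+\tau_k)$, so they tend to $q_1$. Hence the bound of Theorem 1 is attained in every dimension. For $n\ge2$, Theorem 2 shows that almost every perturbation of $(x^0,B_0)$ destroys this rate.

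In the next two examples, values are perturbed as in Assumption 1 with $\varepsilon_k=(k+1)^{-2}$, and unit steps are used. Write $\xi^k$ for the error at step $k$. For each $\eta>0$, the event $\sum_k\varepsilon_k\|\xi^k\|\le\eta$ has positive probability. We work on this event with $\eta$ small.

**Example 2** Newton's method, with exact Jacobians and perturbed values, gives

$$x_i^{k+1}=\frac{x_i^k}{2}\Big(1-\varepsilon_k\xi_i^k\frac{\|F(x^k)\|}{(x_i^k)^2}\Big).$$

Let $x^0$ have nonzero components. While all numbers $2^kx_i^k/x_i^0$ lie in $[1/2,2]$, the bracket is $1+O(\varepsilon_k\|\xi^k\|)$. For small $\eta$, induction shows that they always do. So Newton's method retains the factor $1/2$ for every $n$.

**Example 3** Let $n=1$, $B_0=1$ and $x^0\in(1/4,1/2)$. For the undamped method, the ratios $\tau_k=x^k/x^{k-1}$ satisfy

$$\tau_{k+1}=\frac1{1+\tau_k}+O\big(\varepsilon_k|\xi^k|+\varepsilon_{k-1}|\xi^{k-1}|\big)$$

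as long as $\tau_k\in[1/2,3/4]$. The unperturbed map contracts this interval into its interior, so $\tau_k\to q_1$ for small $\eta$. Thus equality holds in Corollary 1 (i), with positive probability, on an interval of starting points.

## 6 Conclusions

Under arbitrarily small random relative errors, and for almost every starting point, a run with nearly monotone residuals and Q-linearly decreasing steps almost surely has R-factor at least $1-O(1/m)$ per function evaluation at a root of corank $m$. No backtracking rule avoids this bound. For the squared reformulations of NCP and wLCP, $m$ is at least the number of complementarity pairs. With exact values, the Decker–Kelley rate is exceptional for analytic mappings in dimension at least two whose Jacobian vanishes at the root.

Three questions remain open. We have not proved the bound $q\ge q_m$ with exact values for general roots and almost all initial data. We do not know whether $q_m$ can be attained with positive probability when $m\ge2$. Finally, Theorem 3 does not cover runs that are not steady.

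## References

Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation, 19*, 577–593.

Broyden, C. G., Dennis, J. E., & Moré, J. J. (1973). On the local and superlinear convergence of quasi-Newton methods. *Journal of the Institute of Mathematics and its Applications, 12*, 223–245.

Decker, D. W., & Kelley, C. T. (1985). Broyden's method for a class of problems having singular Jacobian at the root. *SIAM Journal on Numerical Analysis, 22*, 566–574.

Díez, P. (2003). A note on the convergence of the secant method for simple and multiple roots. *Applied Mathematics Letters, 16*, 1211–1215.

Griewank, A. (1980). Starlike domains of convergence for Newton's method at singularities. *Numerische Mathematik, 35*, 95–111.

Izmailov, A. F., Kurennoy, A. S., & Solodov, M. V. (2018). Critical solutions of nonlinear equations: local attraction for Newton-type methods. *Mathematical Programming, 167*, 355–379.

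Kelley, C. T. (1995). *Iterative methods for linear and nonlinear equations*. Philadelphia: SIAM.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics, 1*, 277–330.

Lee, J. D., Simchowitz, M., Jordan, M. I., & Recht, B. (2016). Gradient descent only converges to minimizers. *Proceedings of the 29th Conference on Learning Theory*, 1246–1257.

Li, D. H., & Fukushima, M. (2000). A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. *Optimization Methods and Software, 13*, 181–201.

Mannel, F. (2021). On the convergence of Broyden's method and some accelerated schemes for singular problems. arXiv:2111.12393.

Moré, J. J., & Trangenstein, J. A. (1976). On the global convergence of Broyden's method. *Mathematics of Computation, 30*, 523–540.

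Powell, M. J. D. (1970). A Fortran subroutine for solving systems of nonlinear algebraic equations. In P. Rabinowitz (Ed.), *Numerical methods for nonlinear algebraic equations*. London: Gordon and Breach.

Tang, J., Zhou, J., & Sun, Z. (2022). A derivative-free line search technique for Broyden-like method with applications to NCP, wLCP and SI. *Annals of Operations Research*. https://doi.org/10.1007/s10479-022-04796-z
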